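# Rademacher and Gaussian Complexities of Deep Networks: Localization and Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study networks of unrestricted depth and width whose units have parametric rectifier activations and incoming weights of 1-norm at most one. We show that, whenever the input distribution has dimension greater than two, the Rademacher complexity of this class is of order $n^{-1/2}$ and remains of that order on arbitrarily small balls. Thus the class violates the uniform central limit theorem, although each of its subclasses of bounded depth satisfies it. Such a violation is necessary if a norm-based risk bound is to remain informative for predictors that fit noisy labels exactly. We use it to prove that, in any fixed dimension greater than four, the error of minimum-norm interpolation is asymptotically at most a constant times the noise level. For uniform inputs and gaussian noise, this constant tends to zero as the dimension grows. We also give consequences for classification, regression and ReLU networks.

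**Keywords:** Error Bounds, Local Rademacher Complexity, Donsker Classes, Neural Networks, Interpolation

## 1. Introduction

Many learning methods choose a predictor of small norm, and their analysis rests on error bounds in which that norm multiplies the complexity of the unit ball. For a class $F$ and a sample $X_1,\dots,X_n$, the empirical Rademacher complexity is

$$\hat R_n(F)=\mathbf E\Big[\sup_{f\in F}\Big|\frac2n\sum_{i=1}^n\varepsilon_if(X_i)\Big|\ \Big|\ X_1,\dots,X_n\Big],$$

where the $\varepsilon_i$ are independent uniform signs. We write $R_n(F)$ for its expectation, and $\hat G_n(F)$ for the version with standard gaussian variables $g_i$ in place of the signs. The following bound is typical (Bartlett and Mendelson, 2002, Theorems 8 and 12).

**Theorem 1** *Let $\ell$ be a $[0,1]$-valued loss that is 1-Lipschitz in its second argument, and fix $B>0$. With probability at least $1-\delta$ over an i.i.d. sample, every $f\in BF$ satisfies*

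$$\mathbf E\,\ell(Y,f(X))\le\frac1n\sum_{i=1}^n\ell(Y_i,f(X_i))+2BR_n(F)+\sqrt{\frac{8\ln(2/\delta)}n}.$$

Deep networks can fit noisy labels exactly and still predict well (Zhang et al., 2017), and there is considerable evidence that bounds of this form do not explain this (Belkin et al., 2018b, Nagarajan and Kolter, 2019, Bartlett and Long, 2021). Since $R_n(F)$ is at least of order $n^{-1/2}$, Theorem 1 is informative only if $n$ noisy labels can be fitted with norm $O(\sqrt n)$. An additional logarithmic factor makes it vacuous. We show that for a natural norm on deep networks there is no additional factor.

**Definition 2** *Let $\mathcal N$ be the smallest class of functions on $[-1,1]^k$ that contains the coordinates and is closed under absolutely convex combinations, addition of constants, and $f\mapsto|f|$. A* network *is a multiple of a member of $\mathcal N$. Its* norm *is the seminorm*

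$$\|f\|=\inf\{B>0:f\in B\mathcal N\}.$$

*Let $\mathcal B$ be the set of networks with $\|f\|\le1$ that take some value in $[-1,1]$.*

*A distribution $\mu$ on $[-1,1]^k$ has* dimension at least $s$ *if, for some $A$, every sup-norm ball of radius $r$ has measure at most $Ar^s$.*

A parametric rectifier with both slopes in $[-1,1]$ is an absolutely convex combination of $t$ and $|t|$. Hence $\mathcal N$ consists of the networks of such units with 1-norm weight constraints and arbitrary biases. This is the constraint in Theorem 18 of Bartlett and Mendelson (2002), with no limit on the number of layers. The last condition in the definition of $\mathcal B$ only restricts the output bias. The dimension condition allows distributions supported on submanifolds and fractal sets.

There is a general obstruction to fitting noise with norm $O(\sqrt n)$. Recall that a class is $\mu$-*Donsker* if it satisfies the uniform central limit theorem under $\mu$. The next lemma collects standard facts; its proof is in Appendix A.

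**Lemma 3** *If $F$ is a uniformly bounded $\mu$-Donsker class and $r_n\to0$, then*

$$\sup\Big\{\frac1{\sqrt n}\Big|\sum_i\varepsilon_if(X_i)\Big|:f\in F,\ \max_i|f(X_i)|\le r_n\Big\}\to0$$

*in probability. In particular, for every $M$, the probability that a member of $M\sqrt n\,F$ interpolates the labels $\varepsilon_i$ tends to zero. For each $L$, the members of $\mathcal N\cap\mathcal B$ built with at most $L$ nested absolute values form a Donsker class for every $\mu$.*

The unit ball associated with a bounded continuous kernel is also Donsker. So, for a fixed distribution, Theorem 1 becomes vacuous for interpolation of noise by such kernels, and by networks of any fixed depth. Our first result shows that unbounded depth removes the obstruction. In Theorems 4 and 5, the constants $c,C>0$ depend only on $k,s,A$.

**Theorem 4** *Let $\mu$ have dimension at least $s>2$. With probability at least $1-Cn^{-c}$ over a sample from $\mu$, the following hold.*

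*(a) There is a set $I$ of at least $n-n^{1-c}$ indices such that, for every $y\in[-1,1]^I$, some network $f$ satisfies*

$$f(X_i)=y_i\ \ (i\in I),\qquad\|f\|_\infty\le1,\qquad\|f\|\le C\sqrt n.$$

*If $s>4$, then $I$ contains all the indices.*

*(b) For every $r\ge n^{-1/2}$,*

$$\frac c{\sqrt n}\le\hat R_n\big(\{f\in\mathcal B:\|f\|_\infty\le r\}\big)\le\hat R_n(\mathcal B)\le\frac C{\sqrt n}.$$

*The class $\mathcal B$ is not $\mu$-Donsker.*

Part (b) says that localization (Bartlett et al., 2005) gains no more than a constant factor for this class.

Neither threshold on $s$ can be lowered, because a network $f$ is $\|f\|$-Lipschitz. Bounded Lipschitz functions form a Donsker class on any set of upper box dimension less than two. If balls centered in the support have measure of order $r^s$, then random signs typically give opposite labels to two points at distance $O(n^{-2/s})$. This forces a norm of order at least $n^{2/s}$, which exceeds $\sqrt n$ when $s<4$.

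Call $\hat f_n$ a *minimum-norm interpolant* if it is a network, $\hat f_n(X_i)=Y_i$ for all $i$, and its norm is within 1 of the infimum among such networks. Truncation does not increase the norm, so for labels in $[-1,1]$ we may require values in $[-1,1]$.

**Theorem 5** *Let $X$ have a distribution $\mu$ of dimension at least $s>4$, and let $Y\in[-1,1]$ satisfy $\operatorname{Var}(Y\mid X)\le\sigma^2$. Write $f^*(X)=\mathbf E[Y\mid X]$, and fix any network $f_0$ with values in $[-1,1]$. With probability at least $1-Cn^{-c}$, every minimum-norm interpolant with values in $[-1,1]$ satisfies*

$$\|\hat f_n-f^*\|_{L_1(\mu)}\le\mathbf E_{X,Y}|\hat f_n(X)-Y|\le C\Big(\sigma+\|f^*-f_0\|_{L_2(\mu)}^c+\frac{\|f_0\|}{\sqrt n}+n^{-c}\Big).$$

*Consequently $\limsup_n\mathbf E|\hat f_n(X)-Y|\le C\sigma$, with no smoothness assumption on $f^*$.*

The error bound used to prove this is Theorem 1 itself. In the gaussian regression model we can also match the leading constants of the norm and of the complexity. This shows that the price of fitting the noise is a vanishing fraction of the noise level.

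**Theorem 6** *There is an absolute constant $C$ with the following property. Let $k\ge2$, let $X$ be uniform on $[-1,1]^k$, and let $Y=f^*(X)+\sigma g$, where $f^*$ is bounded and measurable, $\sigma>0$, and $g$ is standard gaussian and independent of $X$. Then every sequence of minimum-norm interpolants satisfies*

$$\limsup_{n\to\infty}\ \mathbf E\min\Big\{1,\frac{|\hat f_n(X)-f^*(X)|}\sigma\Big\}\le\frac C{(\ln k)^{1/6}}.$$

Here $n$ tends to infinity with $k$ fixed. It follows that minimum-norm interpolation is consistent when $k$ tends to infinity sufficiently slowly with $n$.

Known uniform convergence arguments for least-norm interpolation concern linear models whose dimension exceeds the sample size (Koehler et al., 2021, Chinot et al., 2022). We borrow from them the idea of bounding the minimum norm by fitting signal and noise separately. Manoj and Srebro (2023) and Harel et al. (2024) use similar reasoning with description length and with the size of binary networks. In fixed dimension, interpolation with the Laplace kernel is inconsistent (Rakhlin and Zhai, 2019). There are positive results for local averaging rules (Belkin et al., 2018a) and for kernels and activations designed as functions of $n$ (Haas et al., 2023). An excess risk that is bounded in $n$ and decreases with the dimension is also suggested by the analyses and experiments of Mallinar et al. (2022) and Kornowski et al. (2023).

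For the complexity of norm-constrained deep networks, the closest earlier bounds of order $n^{-1/2}$ grow, in the worst case, with the square root of the depth (Golowich et al., 2018, Barron and Klusowski, 2019, Sellke, 2023, Nakhleh and Nowak, 2026). We need a bound with no such factor, and we include a proof. Vardi et al. (2022) memorize $n$ points with about $\sqrt n$ *parameters*, which does not control the norm. Depth separation at a fixed norm is studied in arXiv:2612.20642. Our contribution is the behavior at small scales, with no logarithmic loss, and the risk bounds that follow from it.

Theorems 4–6 remain true, with the same proofs, if arbitrary 1-Lipschitz activations are allowed in Definition 2. We do not prove exact consistency for fixed $k$, and we do not give an efficient algorithm for minimizing the norm. If ReLU is the only activation allowed, our construction loses a power of $\ln n$, and we do not know whether that class is Donsker.

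Section 2 derives the three theorems from three structural results. Section 3 constructs the interpolating networks, and Section 4 gives examples.

## 2. Risk Bounds

We write $[n]=\{1,\dots,n\}$ and $t^+=\max(t,0)$. The map $\operatorname{clip}_a$ truncates to $[-a,a]$, and $\operatorname{clip}=\operatorname{clip}_1$. Distances between inputs are in the sup norm, and $|\cdot|_2$ is the euclidean norm. The values of $c$ and $C$ may vary between occurrences. Estimators are assumed to be measurable.

We use one upper bound on complexity and two upper bounds on the norm needed for interpolation. The first is proved in Appendix B and the others in Section 3.

**Theorem 7** *Let $F$ be a class of $[-1,1]$-valued functions. Close $F$ under absolutely convex combinations and composition with 1-Lipschitz maps of $\mathbb R$, and let $\bar F$ consist of the resulting functions that take some value in $[-1,1]$. For every sample,*

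$$\hat R_n(\bar F)\le\hat R_n(F)+\frac{16}{\sqrt n},\qquad\hat G_n(\bar F)\le\hat G_n(F)+\frac{16}{\sqrt n}.$$

Take $F$ to be the coordinates. Then $t\mathcal B\subseteq\bar F$ for every $0<t<1$, and the subgaussian maximal inequality gives

$$\max\{\hat R_n(\mathcal B),\hat G_n(\mathcal B)\}\le\frac2{\sqrt n}\Big(\Big(2\ln(2k)\max_j\frac1n\sum_iX_{ij}^2\Big)^{1/2}+8\Big).\tag{1}$$

**Theorem 8** *Let $\mu$ have dimension at least $s>2$. Let $(X_i,\xi_i)$ be independent pairs with $X_i\sim\mu$ and $|\xi_i|\le1$. Suppose that*

$$\frac1n\sum_i\mathbf E[\xi_i^2\mid X_i=x]\le\sigma^2\ \text{ for all }x,\qquad\frac1n\sum_i\mathbf E\xi_i^2=\alpha^2.$$

*With probability at least $1-Cn^{-c}$ there is a set $I$ of at least $n-n^{1-c}$ indices, equal to $[n]$ if $s>4$, with the following property. Every $y$ with $|y_i|\le|\xi_i|$ is interpolated on $I$ by a network $f$ with $\|f\|_\infty\le1$ and*

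$$\|f\|\le C\sqrt n\,\big(\min\{\sigma,\alpha^c\}+n^{-c}\big).$$

*The constants depend only on $k,s,A$.*

**Theorem 9** *Put $\rho=\sqrt{(2/3)\ln k}$ and $\epsilon=(\ln k)^{-1/2}$. Let the $X_i$ be uniform on $[-1,1]^k$ and the $g_i$ standard gaussian, all independent. If $k$ exceeds an absolute constant and $n$ is sufficiently large in terms of $k$, then with probability at least $1-2/k$ some network satisfies*

$$f(X_i)=g_i\ \ (i\in[n]),\qquad\|f\|\le(1+C\epsilon)\frac{\sqrt n}\rho,$$

*where $C$ is an absolute constant.*

For uniform inputs, $\rho$ is also the leading term in the parentheses in (1). This agreement is what gives Theorem 6.

**Proof** *(of Theorem 4)* Part (a) is Theorem 8 with $\xi_i=1$, and the upper bound in (b) follows from (1). Given signs $\varepsilon_i$, apply (a) with $y_i=\varepsilon_i$, and put $u=f/(C\sqrt n)$, where $C\ge1$. Then $u\in\mathcal B$, $\|u\|_\infty\le n^{-1/2}$, and

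$$\sum_i\varepsilon_iu(X_i)\ge\frac{n-2n^{1-c}}{C\sqrt n}.$$

This gives the lower bound in (b). By Lemma 3, it also shows that $\mathcal B$ is not Donsker. ■

**Proof** *(of Theorem 5)* Write

$$Y_i=f_0(X_i)+(f^*-f_0)(X_i)+(Y_i-f^*(X_i)).$$

Apply Theorem 8 to half of the second term, using the bound in $\alpha$, and to half of the third, using the bound in $\sigma$. With probability at least $1-Cn^{-c}$, the norm of a minimum-norm interpolant is at most the deterministic quantity

$$B=1+\|f_0\|+C\sqrt n\,\big(\sigma+\|f^*-f_0\|_{L_2(\mu)}^c+n^{-c}\big).$$

Thus $\hat f_n\in B\mathcal B$. Apply Theorem 1 with $\ell(y,a)=\min\{1,|y-a|/2\}$ and $\delta=1/n$. The empirical loss is zero, and $R_n(\mathcal B)\le C/\sqrt n$ by (1). This proves the second inequality, and the first is Jensen's.

The networks form a vector lattice that contains the constants and separates points, so they are dense in $L_2(\mu)$. Letting $n\to\infty$ and then $f_0\to f^*$ gives the last assertion. ■

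**Proof** *(of Theorem 6)* We may assume that $k$ is large. Divide the labels by $\sigma$; this changes only the additive slack in the norm of $\hat f_n$, which remains $O(1)$. So assume $\sigma=1$.

As in the preceding proof, for any fixed $\zeta>0$ the values $f^*(X_i)$ can be interpolated with norm at most $\zeta\sqrt n$, with probability tending to one. Together with Theorem 9, this shows that for large $n$,

$$\Pr(\hat f_n\in B\mathcal B)\ge1-\frac3k,\qquad\text{where }B=(1+C\epsilon)\frac{\sqrt n}\rho.$$

Let $Z=\sup_{u\in B\mathcal B}|\sum_ig_iu(X_i)|$. Since $\mathbf EX_{ij}^2=1/3$, inequality (1) gives, for large $n$,

$$\mathbf EZ\le(1+C\epsilon)n.\tag{2}$$

The idea is that fitting the larger noise values uses almost all of this complexity, so that little is left for overfitting the other points. Put $\tau=\epsilon^{1/3}$ and

$$I=\{i:|g_i|\le\tau\},\qquad U=\{u\in B\mathcal B:u(X_i)=Y_i\text{ for all }i\notin I\}.$$

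Let $\mathcal F$ be generated by $I$ and the pairs $(X_i,g_i)$ with $i\notin I$. It determines $U$ and the event

$$\Omega=\{U\ne\emptyset,\ |I|\ge\tau n/3\},$$

which has probability at least $1-4/k$ for large $n$. Given $\mathcal F$, the pairs indexed by $I$ are i.i.d. In each of them $X_i$ is uniform, and $g_i$ is symmetric and independent of $X_i$, with $\mathbf E[|g_i|\mid\mathcal F]\ge\tau/4$.

Write $\ell_u=\min\{1,|u-f^*|\}$, and on $\Omega$ define

$$\Delta=\sup_{u\in U}\Big(\mathbf E_X\ell_u(X)-\frac1{|I|}\sum_{i\in I}\ell_u(X_i)\Big),\qquad W=\sum_{i\notin I}g_iY_i.$$

Symmetrization and contraction (Ledoux and Talagrand, 1991), followed by Jensen's inequality for the variables $|g_i|$, give

$$\begin{aligned}
0\le|I|\,\mathbf E[\Delta\mid\mathcal F]&\le2\,\mathbf E\Big[\sup_{u\in U}\sum_{i\in I}\varepsilon_iu(X_i)\,\Big|\,\mathcal F\Big]\\
&\le\frac8\tau\,\mathbf E\Big[\sup_{u\in U}\sum_{i\in I}g_iu(X_i)\,\Big|\,\mathcal F\Big]\le\frac8\tau\,\mathbf E[Z-W\mid\mathcal F].
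\end{aligned}$$

By the law of large numbers, $W/n$ converges in $L_1$ to $\mathbf Eg^2\mathbf 1(|g|>\tau)\ge1-\tau^3$. Using (2) and $Z\ge0$, we obtain for large $n$

$$\mathbf E[\mathbf 1_\Omega(Z-W)]\le C(\epsilon+\tau^3)n,\qquad\text{and so}\qquad\mathbf E[\mathbf 1_\Omega\Delta]\le\frac{C(\epsilon+\tau^3)}{\tau^2}\le C\tau.$$

If $\hat f_n\in B\mathcal B$, then $\hat f_n\in U$, and $\ell_{\hat f_n}(X_i)\le\tau$ for $i\in I$. Since $|\Delta|\le1$, it follows that $\mathbf E\ell_{\hat f_n}(X)\le C\tau+C/k$. Finally, $\tau=(\ln k)^{-1/6}$. ■

## 3. Estimating the Norm of Interpolating Networks

A function on $\{\pm1\}^m$ is a sum of Walsh functions whose coefficients have 1-norm at most the euclidean norm of its values. We apply this to the binary digits of the input. Fine digits have large norm, so the Walsh functions cannot be built one at a time. However, multiplying a function by a digit costs an amount proportional to the *amplitude* of that function. We therefore follow the fast Walsh–Hadamard transform, in which cancellation reduces the amplitudes faster than the norms of the digits grow.

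### 3.1 Simple Structural Results

**Lemma 10** *Let $f,b,\chi$ be networks, and let $a\ge0$.*

1. *The networks $|f|$, $f^+$ and $\operatorname{clip}_af$ have norm at most $\|f\|$.*
2. *Some network of norm at most $\|f\|+a\|b\|$ equals $bf$ wherever $b\in\{\pm1\}$ and $|f|\le a$.*
3. *If $\chi\ge0$, then $\operatorname{clip}_{a\chi}f$ is a network of norm at most $\|f\|+a\|\chi\|$.*

**Proof** For parts 1 and 3, use $f^+=(f+|f|)/2$ and $\operatorname{clip}_hf=(|f+h|-|f-h|)/2$ for $h\ge0$. For part 2, take $|f+ab|-a$. ■

The coefficient of $\|f\|$ in part 2 is exactly one, so this operation can be repeated without multiplicative loss.

To extract digits we use the familiar sawtooth construction (see Telgarsky, 2016). On $[-1,1]$, define

$$T_0(t)=t,\qquad T_j(t)=|T_{j-1}(t)|-2^{-j}.$$

Each $T_j$ has norm at most one, and maps the uniform distribution to the uniform distribution on $[-2^{-j},2^{-j}]$. The signs of $T_0,\dots,T_j$ label the dyadic intervals of length $2^{-j}$ bijectively.

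For $t\in[-1,1]^d$, $i\in[d]$ and $0\le j\le J$, call $c_{jd+i}(t)=\operatorname{sign}T_j(t_i)$ a *digit of generation $j$*. There are $m=d(J+1)$ digits.

**Lemma 11** *Let $0<\delta<1$, and for a digit $l$ of generation $j$ put $\lambda_l=8d(j+1)^22^j/\delta$. There are networks $b_1,\dots,b_m$ and a $[0,1]$-valued network $\chi$ such that*

$$\|b_l\|\le\lambda_l,\qquad\|\chi\|\le m\lambda_m,\qquad b_l=c_l\in\{\pm1\}\text{ on }\{\chi>0\}.$$

*If each coordinate of a random $t$ has density at most one, then $\Pr(\chi(t)<1)\le\delta$.*

**Proof** With $l=jd+i$, take

$$b_l=\operatorname{clip}(\lambda_lT_j(t_i)),\qquad\chi=\Big(1-\sum_l\big(2-\lambda_l|T_j(t_i)|\big)^+\Big)^+.$$

If $\chi>0$, then every $\lambda_l|T_j(t_i)|$ exceeds 1. If $\chi<1$, then one of them is less than 2. For a given $l$, the latter event has probability at most $2^{j+2}/\lambda_l$, and these bounds sum to less than $\delta$. ■

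### 3.2 Boolean Combinations of Functions

In this subsection, $b_1,\dots,b_m$ are networks that take values in $\{\pm1\}$ on a set $E$, and $\|b_l\|\le\lambda_l$ with $\lambda_1\le\dots\le\lambda_m$. We write $b_U=\prod_{l\in U}b_l$.

**Lemma 12** *Given networks $v_T$ for $T\subseteq[m]$, define*

$$v_{l,T}=\sum_{U\subseteq[l]}b_Uv_{U\cup T}\quad(T\subseteq[m]\setminus[l]),\qquad A_l=\sum_{T\subseteq[m]\setminus[l]}\sup_E|v_{l,T}|.$$

*Some network $f$ equals $\sum_Tb_Tv_T$ on $E$ and satisfies*

$$\|f\|\le\sum_T\|v_T\|+\sum_{l=1}^m\lambda_lA_{l-1}.$$

**Proof** We have $v_{0,T}=v_T$ and $v_{l,T}=v_{l-1,T}+b_lv_{l-1,T\cup\{l\}}$. Realize each product on $E$ by Lemma 10, part 2. Every function of level $l-1$ is used once. Hence the sum of the norms increases by at most $\lambda_lA_{l-1}$ in passing to level $l$. ■

To keep the $A_l$ small for arbitrary labels, we first multiply by random signs, as in the fast Johnson–Lindenstrauss transform (Ailon and Chazelle, 2009). Signs with limited independence suffice, and they have small norm.

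**Theorem 13** *Let $p\ge2$ be even, let $h:\{\pm1\}^m\to\mathbb R$, and put*

$$M_l=\Big(\sum_{a\in\{\pm1\}^l}|h(a,\cdot)|_2^p\Big)^{1/p}.$$

*Some network $f$ equals $h(b_1,\dots,b_m)$ on $E$ and satisfies*

$$\|f\|\le\sqrt p\sum_{l=1}^m\lambda_lM_{l-1}+p(m+1)^p\lambda_m\|h\|_\infty.$$

**Proof** Let $\mathcal S$ be a uniformly random collection of subsets of $[m]$ of size less than $p$, and define

$$\eta(c)=\prod_{S\in\mathcal S}\max_{l\in S}c_l,\qquad\max\emptyset=-1.$$

This is $-1$ raised to a uniformly random polynomial of degree less than $p$ over $\mathbb F_2$. Any point can be separated from $p-1$ others by a product of $p-1$ literals. Hence the values of $\eta$ are $p$-wise independent uniform signs.

Apply Lemma 12, taking for the $v_T$ the Walsh coefficients of $\eta h$. These are constants, and so have norm zero. Where $(b_1,\dots,b_l)=a$,

$$v_{l,T}=2^{l-m}\sum_{c'\in\{\pm1\}^{[m]\setminus[l]}}\eta(a,c')h(a,c')c'_T.$$

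The $p$th moment of this sum is the same as for independent signs. By Khintchine's inequality, its $L_p$ norm is at most $\sqrt p\,2^{l-m}|h(a,\cdot)|_2$. Bound the maximum over $a$ by the $\ell_p$ norm, and sum over the $2^{m-l}$ sets $T$. This gives

$$\mathbf EA_l\le\sqrt p\,M_l.\tag{3}$$

For some $\mathcal S$, therefore, $\eta h$ is realized with norm at most $\sqrt p\sum_l\lambda_lM_{l-1}$.

It remains to multiply by the factors of $\eta$, of which there are at most $(m+1)^p$. On $E$, the factor for $S$ equals $\operatorname{clip}(\sum_{l\in S}(b_l+1)-1)$, which has norm at most $p\lambda_m$. Apply Lemma 10, part 2, to each factor with $a=\|h\|_\infty$. ■

### 3.3 Interpolation of Bounded Labels

**Proof** *(of Theorem 8)* Choose $\beta\in(1/s,1/2)$, with $\beta>2/s$ if $s>4$. Then choose an even $p$ such that

$$s\Big(\frac12-\frac1p\Big)>1,\qquad\beta+\frac1p<\frac12.\tag{4}$$

Let $J=\lceil\beta\log_2n\rceil$, and let $I$ index the points that have no other sample point within distance $2^{1-J}$. We have $\mathbf E(n-|I|)\le Cn^{2-\beta s}$, so Markov's inequality gives both assertions about the size of $I$.

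*A deterministic bound.* Fix the sample and $y$, and put

$$e_j=\max_i\sum_{i'}\xi_{i'}^2\,\mathbf 1\big(\|X_{i'}-X_i\|_\infty\le2^{2-j}\big).$$

Let $\omega$ be uniform on $[-1,1]^k$. Apply Lemma 11 with $d=k$ and $\delta=1/2$ to $t(x)=(x+\omega)/2$. Then

$$\pi_i=\Pr_\omega\big(\chi(t(X_i))=1\big)\ge1/2.$$

For fixed $\omega$, the points of $I$ at which $\chi>0$ have distinct digit strings. Define $h$ to be $y_i/\pi_i$ at the string of $X_i$ when $i\in I$ and $\chi(t(X_i))=1$, and zero at all other strings.

Points that share all digits of generations less than $j$ are within distance $2^{2-j}$. Hence, for $l\ge jk$,

$$M_l\le2e_0^{1/p}e_j^{1/2-1/p}.$$

Apply Theorem 13 on $\{\chi>0\}$, and then Lemma 10, part 3, with $a=2$. The resulting network takes the value $(y_i/\pi_i)\mathbf 1(\chi(t(X_i))=1)$ at $X_i$ for every $i\in I$. Its norm is at most

$$C\sum_{j=0}^J(j+1)^22^je_0^{1/p}e_j^{1/2-1/p}+C(J+1)^{p+2}2^J.\tag{5}$$

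As $\omega$ varies, only finitely many vectors of values on $I$ occur, and their mean is $y$. Choose one network for each vector, take the corresponding convex combination, and clip it to $[-1,1]$. This network interpolates $y$ on $I$ and has norm at most (5).

*Estimating the bound.* We may assume that $\sigma\le1$. Given $X_i$, the terms with $i'\ne i$ in the definition of $e_j$ are independent and lie in $[0,1]$. Their sum $S$ has mean at most

$$n\nu_j,\qquad\text{where }\nu_j=\min\{\alpha^2,C\sigma^22^{-js}\}.$$

Since $\mathbf Ee^S\le e^{2n\nu_j}$, a union bound shows that with probability at least $1-C/n$,

$$e_j\le1+3\ln n+2n\nu_j\qquad(0\le j\le J).\tag{6}$$

Substitute this in (5). By (4), the series $\sum_j(j+1)^22^j2^{-js(1/2-1/p)}$ converges. So (5) is at most

$$C\sqrt n\,\alpha^{2/p}\sigma^{1-2/p}+C\big(n^{1/2-1/p}+n^{\beta+1/p}\big)(\ln n)^C.$$

The theorem follows from $\alpha\le\sigma\le1$ and the second condition in (4). ■

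### 3.4 Interpolation of Gaussian Labels

To obtain the sharp constant, we replace the constants $v_T$ by networks that nearly attain the gaussian complexity of the coordinates. Each is fitted to the labels multiplied by the corresponding Walsh function.

**Proof** *(of Theorem 9)* In this proof $C$ is absolute, and $o(\cdot)$ refers to $n\to\infty$ with $k$ fixed. Put

$$L=\ln k,\quad d=\lceil6\log_2k\rceil,\quad k'=k-d-5,\quad\delta=L^{-2},\quad a=L^{-5},\quad q=\lceil4L^{11}\rceil.$$

Split the input as $x=(t,t',z)$, with blocks of $d$, $5$ and $k'$ coordinates, and write $X_i=(t_i,t'_i,z_i)$. Apply Lemma 11 to the first block, with the least $J$ for which $2^m\ge n^2$. Thus $2^J\le n^{2/d}$.

*The basic networks.* For $\zeta\in\mathbb R^{k'}$, let $w(\zeta)$ have entries $\operatorname{sign}(\zeta_j)/q$ at the $q$ largest values of $|\zeta_j|$, and zero elsewhere. For a standard gaussian vector $G$, symmetry gives

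$$\mathbf E\,w(G)G^\top=\frac\gamma{k'}\,\mathrm{Id},\qquad\gamma=\mathbf E\langle w(G),G\rangle.$$

Define $r$ by $k'\Pr(|g|>r)=2q$. By Chebyshev's inequality, at least $q$ coordinates of $G$ exceed $r$ in absolute value with probability at least $1-2/q$. The gaussian tail estimate then gives

$$\gamma\ge r(1-2/q)\ge\sqrt{2L}\,(1-C\ln L/L).$$

Hence $\rho'=\gamma/\sqrt{3(1+\epsilon^2)}$ satisfies $\rho'\ge(1-C\epsilon)\rho$. Define

$$V(\zeta,z)=\mathbf E\operatorname{clip}_a\langle w(\zeta+\epsilon G),z\rangle.$$

As $w$ takes finitely many values, $V(\zeta,\cdot)$ is a network of norm at most one, bounded by $a$. As a function of $\zeta$, it is odd, has bounded second derivatives, and is Lipschitz with constant $a/\epsilon\le1$. Set

$$Z_T=\sqrt{\frac3n}\sum_ic_T(t_i)g_iz_i,\qquad u(x)=2^{-m}\sum_{T\subseteq[m]}c_T(t)V(Z_T,z),$$

where $c_T=\prod_{l\in T}c_l$.

*The values of $u$.* Condition on all the $g_i$ and $z_i$. The vectors $(c_T(t_i))_{i\le n}$, for $T\ne\emptyset$, are pairwise independent and uniform on $\{\pm1\}^n$. So $u(X_1)$ is within $C2^{-m/2}\le C/n$, in $L_2$, of

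$$\mathbf E_\varepsilon\Big[\varepsilon_1V\Big(\sqrt{\tfrac3n}\sum_i\varepsilon_ig_iz_i,\ z_1\Big)\Big].$$

Expand to first order in the term $i=1$. The remainder is $O(g_1^2/n)$ for fixed $k$. For almost every sequence $(g_i,z_i)$, the sum of the other terms converges in distribution to $G$, by Lindeberg's theorem. Since $\nabla_\zeta V$ is bounded and continuous,

$$\sqrt n\,u(X_1)\to\sqrt3\,g_1\kappa(z_1)\ \text{ in }L_2,\qquad\kappa(z)=\mathbf E\langle z,\nabla_\zeta V(G,z)\rangle.$$

Gaussian integration by parts and the scale invariance of $w$ give

$$\kappa(z)=(1+\epsilon^2)^{-1/2}\,\mathbf E\big[\langle z,G\rangle\operatorname{clip}_a\langle w(G),z\rangle\big].$$

Without the clipping, this expectation would be $\gamma|z|_2^2/k'$. By the Cauchy–Schwarz and Hoeffding inequalities, the change due to clipping has mean square, over $z$, at most $2ke^{-qa^2/2}\le2/k$. Also, $|z|_2^2/k'$ has mean $1/3$ and variance at most $1/k'$. Thus $\mathbf E(\sqrt3\,\kappa(z)/\rho'-1)^2\le C/k$.

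Write $\tilde u=\sqrt n\,u/\rho'$. Exchangeability and the law of large numbers show that, with probability tending to one,

$$\sum_i(\tilde u(X_i)-g_i)^2\le Cn/k.\tag{7}$$

*The norm.* Apply Lemma 12 on $\{\chi>0\}$ with $v_T=2^{-m}V(Z_T,\cdot)$, so that $\sum_T\|v_T\|\le1$. The quantity $A_l$ is at most the average, over $T\subseteq[m]\setminus[l]$, of

$$\sup_{c\in\{\pm1\}^l,\,z}|\bar v_T(c,z)|,\qquad\bar v_T(c,z)=2^{-l}\sum_{U\subseteq[l]}c_UV(Z_{U\cup T},z).$$

We always have $A_l\le a$. So the digits of generation zero contribute at most $8d^2a/\delta\le C/L$.

For the other digits, condition on the inputs. The first $l$ digits divide the sample into cells; let $N_l$ be the largest number of points in a cell. By Parseval's identity and the Cauchy–Schwarz inequality,

$$2^{-l}\sum_{U\subseteq[l]}|Z_{U\cup T}|_2^2=\frac3n\sum_{\text{cells }Q}\Big|\sum_{i\in Q}c_T(t_i)g_iz_i\Big|_2^2\le\frac{3kN_l}n|g|_2^2.$$

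The vectors $Z_{U\cup T}$ are linear in $g=(g_i)$. Therefore $\bar v_T(c,z)$ is an odd function of $g$ with Lipschitz constant at most $\sqrt{3kN_l/n}$, and so it is centered and subgaussian with that parameter.

It is also 1-Lipschitz in $z$. Restricting $z$ to a grid of mesh $2^{-l}$ leaves at most $e^{Ckl}$ pairs $(c,z)$. Moreover $\mathbf Ee^{N_l}\le2^l\exp(2n2^{-l})$, so $\mathbf EN_l\le2n2^{-l}+l$. The maximal inequality now gives, for $l\ge1$,

$$\mathbf EA_l\le Ckl\,\big(2^{-l/2}+n^{-1/2}\big).$$

The expected contribution of generations $j\ge1$ is thus at most

$$\frac{Ckd^3}\delta\sum_{j=1}^J(j+1)^32^j\big(2^{-jd/2}+n^{-1/2}\big)\le\frac{CL^5}{k^2}+o(1).$$

For large $k$ and $n$, this contribution is at most $\epsilon$ with probability at least $1-1/k$. On that event, a network of norm at most $1+C\epsilon$ equals $u$ on $\{\chi>0\}$.

Multiply this network by $\sqrt n/\rho'$ and apply Lemma 10, part 3, with amplitude $\ln n$. We obtain the network $f_1=\operatorname{clip}_{\chi\ln n}\tilde u$, with

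$$\|f_1\|\le(1+C\epsilon)\sqrt n/\rho+o(\sqrt n).$$

*The residual.* Let $r_i=g_i-f_1(X_i)$. With probability tending to one, $\max_i|g_i|\le\ln n$. In that case $|r_i|\le2\ln n$ and

$$|r_i|\le|g_i-\tilde u(X_i)|+2|g_i|\,\mathbf 1(\chi(t_i)<1).$$

By (7), Lemma 11 and the law of large numbers, $|r|_2\le C\sqrt n/L$ with probability tending to one.

The residuals are independent of the unused coordinates $t'_i$. Condition on the residuals, and apply Theorem 8 in these five coordinates with $\xi_i=r_i/(2\ln n)$. With probability tending to one, the residuals are interpolated by a network $f_2$ with

$$\|f_2\|\le C|r|_2+o(\sqrt n)\le C\epsilon\sqrt n/\rho.$$

The network $f_1+f_2$ proves the theorem. ■

## 4. Examples

The same small-scale richness that makes interpolation inexpensive also rules out fast rates. We illustrate both effects, and then consider the ReLU activation.

### 4.1 Classification with Label Noise

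Let $X$ have dimension at least $s>4$. Let $Y\in\{\pm1\}$ be obtained from an arbitrary measurable classifier by flipping its label with conditional probability at most $\eta$. Then $\operatorname{Var}(Y\mid X)\le4\eta$, and $Y\hat f_n(X)\le0$ implies $|\hat f_n(X)-Y|\ge1$. Theorem 5 gives

$$\limsup_n\Pr\big(Y\hat f_n(X)\le0\big)\le C\sqrt\eta.$$

Thus the norm of the network certifies a small error at small noise levels, although every corrupted label has been fitted with margin one.

### 4.2 Least Squares Regression

For a convex class, the squared loss usually allows a rate faster than the global Rademacher complexity. Here it does not, even in three dimensions.

**Theorem 14** *Let $X$ be uniform on $[-1,1]^k$ with $k\ge3$, and let $Y\in\{\pm1\}$. Over regression functions $f^*\in\mathcal B$ with $\|f^*\|_\infty\le1/2$, the minimax squared $L_2$ error lies between $c/\sqrt n$ and $C/\sqrt n$, where $c$ and $C$ depend only on $k$.*

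**Proof** The upper bound follows by applying symmetrization, contraction and (1) to an approximate least squares estimator.

For the lower bound, apply Lemma 11 to three coordinates with $\delta=1/4$, and put $N=2^m$. Let $h$ be any function with values $\pm N^{-1/2}$. With $p=8$ we have $M_l=2^{-3l/8}$, which is at most $2^{-9j/8}$ for $l\ge3j$. So Theorem 13 and Lemma 10, part 3, give a network of norm at most $C$ that is bounded by $N^{-1/2}$ and equals $h(c_1,\dots,c_m)$ on $\{\chi=1\}$.

At least half of the $N$ cells have half their volume in $\{\chi=1\}$. After scaling, the Varshamov–Gilbert bound yields $e^{cN}$ admissible regression functions, bounded by $N^{-1/2}$, whose squared distances are at least $c/N$. The Kullback–Leibler divergences between the corresponding sample distributions are at most $Cn/N$. Take $N$ to be a sufficiently large multiple of $\sqrt n$ and apply Fano's inequality. ■

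### 4.3 ReLU Networks

Let $\|f\|_+$ be the norm obtained by replacing $|f|$ with $f^+$ in Definition 2. This is the usual path norm with unpenalized biases. An absolute value now doubles the norm. We can limit the loss by using only $O(\ln\ln n)$ successive multiplications.

**Theorem 15** *Let $\mu$ have dimension at least $s>4$. With probability at least $1-Cn^{-c}$, there is a set $I$ of at least $n-n^{1-c}$ indices on which every $y\in[-1,1]^I$ is interpolated by a network with $\|f\|_\infty\le1$ and $\|f\|_+\le\sqrt n(\ln n)^C$.*

As in Theorem 4, it follows that localization to radius $n^{-1/2}$ reduces the Rademacher complexity of this class by at most a power of $\ln n$.

**Proof** Follow the proof of Theorem 8 with $\xi_i=1$, now choosing $\beta\in(1/s,1/4)$, an even $p$ and $\theta>0$ such that

$$2(1+\theta)\le s(1/2-1/p),\qquad2\beta+1/p<1/2.$$

Clipping does not increase $\|\cdot\|_+$, because $\operatorname{clip}t=1-(2-(t+1)^+)^+$. Also $\|T_j\|_+\le2^j$. A product of $r$ signs is a piecewise linear function of their sum, with at most $r$ knots and slopes $\pm1$. Hence any product of digits of generations at most $j$ is realized with norm at most $m^C4^j$. The cutoff $\chi$ and the whole function $\eta$ in the proof of Theorem 13 are realized with norm at most $m^C4^J$.

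Put $j_0=0$ and $j_{r+1}=\min\{J+1,\lfloor(1+\theta)j_r\rfloor+1\}$. This sequence reaches $J+1$ after $R=O(\ln J)$ steps. In Lemma 12, pass directly from $l=kj_r$ to $l'=kj_{r+1}$ by

$$v_{l',T}=\sum_{U\subseteq[l']\setminus[l]}b_Uv_{l,T\cup U}.$$

Such a step at most doubles the sum of the norms, and then adds at most $m^C4^{j_{r+1}}A_l$. By (3) and (6), the expectation of this addition is at most

$$m^C4^{j_{r+1}}n^{1/p}\big(\ln n+n2^{-sj_r}\big)^{1/2-1/p}\le\sqrt n(\ln n)^C.$$

Multiplication by $\eta$ and the cutoff are two further steps of the same kind. The total is at most $(R+2)2^{R+2}\sqrt n(\ln n)^C$, and $2^R$ is bounded by a power of $\ln n$. Averaging over shifts and clipping complete the proof. ■

## Appendix A. Proof of Lemma 3

We use standard results from van der Vaart and Wellner (1996, Sections 2.3 and 2.10). The squares of a uniformly bounded Donsker class form a Glivenko–Cantelli class. So the functions in the supremum have $L_2(\mu)$ norms tending to zero, uniformly and in probability. Asymptotic equicontinuity of the symmetrized process on $F\cup\{0\}$ gives the first assertion. If $M\sqrt n\,f$ interpolates the signs, then the supremum with $r_n=1/(M\sqrt n)$ is at least $1/M$. This gives the second.

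Let $F_L$ consist of the members of $\mathcal N$ that use at most $L$ nested absolute values and vanish at the origin. They are bounded by one. The class $F_0$ is the absolutely convex hull of the coordinates, and

$$F_{L+1}=\operatorname{absconv}\{|f+c|-|c|:f\in F_L,\ |c|\le1\}.$$

Lipschitz transformations of finitely many uniformly bounded Donsker classes are Donsker, as are absolutely convex hulls of Donsker classes. By induction $F_L$ is Donsker, and so is $F_L+[-2,2]$, which contains the class in the lemma. ■

## Appendix B. Proof of Theorem 7

The idea is to find sets of sign vectors over which the maximal correlation with a function can hardly increase under a Lipschitz map. These sets are the supports of vectors in a large linear space. We use the bracket matching of Greene and Kleitman (1976) and the associated basis, which is classical in the representation theory of $\mathfrak{sl}_2$ (see Frenkel and Khovanov, 1997). All the properties that we need are proved here.

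Fix an integer $0\le N\le n/2$, and put $D=n-2N$. Let $\mathcal V$ be the span of the functions on $\{\pm1\}^n$ of the form

$$\prod_{(i,j)\in M}(z_i-z_j)\cdot\varphi(z),$$

where $M$ consists of $N$ disjoint pairs and $\varphi$ depends only on the other coordinates. The space $\mathcal V$ is invariant under permutations of the coordinates.

Read a sign vector $z$ from left to right, matching each minus with the nearest unmatched plus to its left, if there is one. Call the resulting matching $M(z)$, and define

$$\psi_z(z')=\prod_{(i,j)\in M(z)}\frac{z'_i-z'_j}2\prod_{l\text{ unmatched}}\mathbf 1(z'_l=z_l).$$

Then $\psi_z(z)=1$, and the support of $\psi_z$ is obtained from $z$ by swapping matched pairs. If $|M(z)|\ge N$, then $\psi_z\in\mathcal V$.

For any $v$ with $v_1>\dots>v_n$, each swap strictly decreases the inner product with $v$. The functions $\psi_z$ are therefore linearly independent. Writing $S(z)=n-2|M(z)|$, we get

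$$\dim\mathcal V\ge2^n\Pr(S(\varepsilon)\le D).\tag{8}$$

**Lemma 16** *For nonzero $\psi\in\mathcal V$, let $h(v)=\max\{\langle z,v\rangle:\psi(z)\ne0\}$. For every $v\in\mathbb R^n$ and every 1-Lipschitz $\phi$, applied coordinatewise,*

$$h(\phi(v))\le h(v)+D\|\phi(v)-v\|_\infty.$$

**Proof** By continuity and permutation invariance, assume $v_1>\dots>v_n$. Let $z$ attain $h(v)$. We claim that $|M(z)|\ge N$.

Let $t$ be the position of the last unmatched minus, or zero if there is none. No matched pair straddles $t$, and all unmatched pluses lie after $t$. So the set

$$R=\{i\le t:z_i=1\}\cup\{i>t:z_i=-1\}$$

has exactly $|M(z)|$ elements. Let $E$ consist of the sign vectors that agree with $z$ on $R$ and have the same sum as $z$. Every member of $E$ other than $z$ arises by moving pluses from positions after $t$ to positions at most $t$. It has a larger inner product with $v$, and so $\psi$ vanishes there. Thus $\sum_E\psi=\psi(z)\ne0$.

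If $|R|<N$, each function spanning $\mathcal V$ has a pair disjoint from $R$. Swapping that pair preserves $E$ and changes the sign of the function, so its sum over $E$ is zero. This contradiction proves the claim.

Subtracting $\psi(z)\psi_z$ keeps us in $\mathcal V$ and removes $z$ from the support. It changes the values only at points with smaller inner product with $v$. Repeating this, we write $\psi$ as a combination of functions $\psi_z$ with $|M(z)|\ge N$ and $\langle z,v\rangle\le h(v)$.

Any $z'$ in the support of $\psi$ lies in the support of one of these $\psi_z$. Then

$$\langle z',\phi(v)\rangle\le\sum_{(i,j)\in M(z)}(v_i-v_j)+\sum_{l\text{ unmatched}}z_l\phi(v_l)\le\langle z,v\rangle+D\|\phi(v)-v\|_\infty.$$

■

Identify each function with its vector of sample values, and let $H(v)=\max\{h(v),h(-v)\}$. This is a seminorm, and $H(\mathbf 1)\le D$. Applying Lemma 16 to $\phi$ and to $t\mapsto-\phi(-t)$ shows that $H$ satisfies the same inequality as $h$.

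Put $H_0=\sup_{f\in F}H(f)$. We claim that for every $u$ in the closure of $F$ under the two operations, there are $c\in\mathbb R$ and $r\in[0,1]$ with

$$\|u-c\|_\infty\le r,\qquad H(u-c)\le H_0+3D(1-r).\tag{9}$$

For $u\in F$, take $c=0$ and $r=1$. For $u=\sum_la_lu_l$ with $\sum_l|a_l|\le1$, take $c=\sum_la_lc_l$ and $r=1-\sum_l|a_l|(1-r_l)$.

For a composition $\phi(u)$, translate the argument and the values of $\phi$ so that $c=0$ and $\phi([-r,r])=[-r',r']$. After changing the sign of $\phi$ if necessary, there are $t_1\le t_2$ in $[-r,r]$ with $\phi(t_1)=-r'$ and $\phi(t_2)=r'$. Since $t_2-t_1\ge2r'$, both $r-t_2$ and $t_1+r$ are at most $2(r-r')$. Hence

$$r-\phi(r)\le3(r-r'),\qquad-r-\phi(-r)\ge-3(r-r').$$

The function $t-\phi(t)$ is nondecreasing, so $|t-\phi(t)|\le3(r-r')$ on $[-r,r]$. Lemma 16 now gives (9) with $r'$ in place of $r$. This proves the claim.

If $u\in\bar F$, then $|c|\le1+r$, and (9) yields

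$$H(u)\le H_0+4D.\tag{10}$$

Let $Z(z)=\sup_{f\in F}|\langle z,f\rangle|$, and define $\bar Z$ in the same way from $\bar F$. Order the sign vectors by increasing $Z$, breaking ties arbitrarily. By elimination, exactly $\dim\mathcal V$ of them occur as the last point in the support of some nonzero $\psi\in\mathcal V$. For such $z$ and $\psi$ we have $H_0=Z(z)$, and (10) gives $\bar Z(z)\le Z(z)+4D$. By (8),

$$\Pr\big(\bar Z(\varepsilon)-Z(\varepsilon)>4D\big)\le\Pr(S(\varepsilon)>D).$$

This holds for every possible value $D$ of $S$, so $\mathbf E\bar Z\le\mathbf EZ+4\mathbf ES$.

The number of unmatched minuses is the maximum of a simple random walk of length $n$. By the reflection principle, its mean is at most $\sqrt n$. The same is true of the unmatched pluses. Thus $\mathbf E\bar Z\le\mathbf EZ+8\sqrt n$, which is the inequality for $\hat R_n$.

For $\hat G_n$, apply this inequality to the sample in which each point is repeated $m$ times, divide by $\sqrt m$, and let $m\to\infty$. Both suprema are Lipschitz functions of the $n$ normalized sums of signs, so their expectations converge to the gaussian ones. ■
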